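# ON THE LARGE-GAIN LIMIT OF AN INVERSION-FREE METHOD FOR NOISY EQUATIONS WITH SINGULAR DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inversion-free continuous Newton method of Airapetyan and Smirnova is studied when the residual is observed in white noise of level $\theta$. The map $F:\mathbb R^n\to\mathbb R^m$ is smooth and proper, $\exp(-|F|^2/2\theta)$ is integrable, and $F'$ is required to be injective only at the initial point and almost everywhere. We prove that, as the gain grows, the finite-dimensional distributions converge to those of a Markov process that is not confined by the singular set of $F'$. The law of this process tends to the density proportional to $\exp(-|F|^2/2\theta)$. If the level sets of $F$ are totally disconnected, the paths converge in law. Convergence in probability can fail. The proof rests on a small-mass limit theorem for Langevin equations with a confining potential and the fluctuation–dissipation relation, whose smooth friction matrix may degenerate on a null set.

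**AMS Subject Classification:** 65H10, 60H10, 60F17, 60J46

**Key Words:** continuous Newton method, singular derivative, Smoluchowski–Kramers limit, degenerate friction, Dirichlet form

## 1. Introduction

Let $F$ be a smooth map, and suppose that we wish to solve

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^m,\quad m\ge n. \tag{1.1}$$

There may be many solutions, separated by the singular set $\Sigma$ on which $F'(x)$ is not injective. For $m=n$, the continuous Newton method $\dot x=-F'(x)^{-1}F(x)$ of Gavurin [11] is undefined on $\Sigma$. Branin [5] continued it across $\Sigma$ by reversing its direction when $\det F'$ changes sign. Airapetyan and Smirnova [1] removed the inversion altogether by introducing a second vector:

$$\dot x=-\xi,\qquad \dot\xi=-\xi-\rho F'^*(x)\{F'(x)\xi-F(x)\}. \tag{1.2}$$

They proved exponential convergence for small $\xi(0)$ and small gain $\rho$, when $F'$, its inverse and $F''$ are bounded in a sufficiently large ball.

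Formally, (1.2) becomes Newton's method at $\rho=\infty$. Yet for every finite $\rho$ it is regular on $\Sigma$. This suggests a question. If the values of $F$ are noisy, does a large gain reproduce Newton's method, and what happens when the noise pushes the trajectory onto $\Sigma$?

We replace $F$ by $F-\sqrt{2\theta}\,\dot B$, where $\theta>0$ and $B$ is a standard Brownian motion in $\mathbb R^m$, and keep $F'$ exact:

$$dx=-\xi\,dt,\qquad d\xi=-\xi\,dt-\rho F'^*(x)\big\{(F'(x)\xi-F(x))\,dt+\sqrt{2\theta}\,dB\big\}. \tag{1.3}$$

Suppose that $F$ is proper, $e^{-|F|^2/2\theta}$ is integrable, $\Sigma$ is a null set, and $x(0)\notin\Sigma$. Theorem 3.1 shows that the finite-dimensional distributions of $x$ converge as $\rho\to\infty$. Off $\Sigma$, the limit has generator

$$Lu=\theta\,\pi^{-1}\operatorname{div}\big(\pi\,(F'^*F')^{-1}\nabla u\big),\qquad \pi\propto e^{-|F|^2/2\theta}. \tag{1.4}$$

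The theorem also determines the behaviour on $\Sigma$. The limit moves between all components of $\mathbb R^n\setminus\Sigma$, approaches every solution of (1.1), and has $\pi$ as its limiting law. This law is the Bayesian posterior for a flat prior and Gaussian errors.

In general the limit is not Newton's method. For $m=n$, writing (1.4) in the local coordinate $Y=F(x)$ gives

$$dY=-Y\,dt-\theta\,\nabla_Y\log|\det F'|\,dt+\sqrt{2\theta}\,dB. \tag{1.5}$$

Newton's method with the same noise, in the Stratonovich sense, gives (1.5) without the determinant. For a diffeomorphism $F$, its stationary density is therefore proportional to $\pi|\det F'|$. Diffusions of the type (1.4) underlie manifold Langevin samplers [12], which invert and differentiate a metric. System (1.3) does neither.

System (1.3) is a Langevin equation with mass $1/\rho$ and friction $F'^*F'+\rho^{-1}I$, so the question concerns a small-mass limit. Hottovy, McDaniel, Volpe and Wehr [14] proved such a limit for uniformly positive friction, and their formula predicts (1.4) off $\Sigma$. Herzog, Hottovy and Volpe [13] allow friction that is positive on an open set which the limit never leaves. The recent papers [3, 17] also concern invertible friction. Scalar friction vanishing in a region was studied in [10, 15]. There the friction is first made positive, and this regularization is removed after the mass has been sent to zero. The closest result in kinetic theory known to us is [2], on the linear Boltzmann equation with a vanishing scattering coefficient.

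In Theorem 2.4 the friction is a matrix that may lose rank on a null set, and the limit may reach this set. Nothing is assumed about the geometry of the set or the order of degeneracy, and no iterated limit is taken. We do require the fluctuation–dissipation relation, which the leading terms of (1.3) satisfy automatically. To our knowledge this theorem is new. The convergence in probability proved in [13, 14] does not extend to this setting: it fails for $F(x)=x^2-1$ (Proposition 3.3).

Our results are finite-dimensional and give no rate in $\rho$. The limit $\rho\to\infty$ is always taken before $t\to\infty$.

## 2. Langevin Equations with Degenerate Friction

Let $U:\mathbb R^n\to\mathbb R$ and $A:\mathbb R^n\to\mathbb R^{m\times n}$ be of class $C^\infty$, and put $G=A^*A$. Throughout this section,

$$U(x)\to\infty\ \text{ as }|x|\to\infty,\qquad \int e^{-U}dx<\infty,\qquad \Sigma:=\{\det G=0\}\ \text{ is a null set}. \tag{2.1}$$

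Fix $\beta\ge0$. For $k>0$ let $z_k=(x_k,p_k)$ solve, up to its explosion time $\zeta$,

$$dx=kp\,dt,\qquad dp=-(k\nabla U+k^2Gp+\beta p)\,dt+\sqrt2\,kA^*dB. \tag{2.2}$$

For $\beta=0$ this is the Langevin equation with mass $k^{-2}$ and friction $G$. The generator is

$$\mathcal L=k\mathcal T+k^2\mathcal S-\beta\,p\cdot\nabla_p,\qquad \mathcal T=p\cdot\nabla_x-\nabla U\cdot\nabla_p,\qquad \mathcal S=\operatorname{tr}(G\nabla_p^2)-Gp\cdot\nabla_p .$$

Let $\pi$ be the probability measure proportional to $e^{-U}dx$, let $\gamma$ be the standard Gaussian measure in $p$, and let $\mu=\pi\otimes\gamma$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and regard $L^2(\pi)$ as a subspace of it.

To define the limit, let $W$ consist of all $u\in L^2(\pi)$ whose distributional gradient on $\mathbb R^n$ has the form $\nabla u=A^*w$ with $w\in L^2(\pi;\mathbb R^m)$. Exactly one such $w$ takes values in the range of $A(x)$, namely $Du:=AG^{-1}\nabla u$. Put

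$$\mathcal E(u,v)=\int Du\cdot Dv\,d\pi=\int G^{-1}\nabla u\cdot\nabla v\,d\pi,\qquad u,v\in W. \tag{2.3}$$

This form is closed, and $C_c^\infty(\mathbb R^n\setminus\Sigma)\subset W\subset H^1_{\rm loc}(\mathbb R^n)$. It is therefore densely defined, and it is Markovian by the chain rule. Let $L$ be its generator and $P_t=e^{tL}$. The equality $\mathcal E(u,u)=0$ holds exactly for constants, even when $\Sigma$ disconnects the space. By the spectral theorem,

$$P_tf\to\int f\,d\pi\quad\text{in }L^2(\pi)\text{ as }t\to\infty. \tag{2.4}$$

For $t>0$, the function $P_tf$ lies in the domain of every power of $L$. By interior elliptic regularity it has a version continuous on $(0,\infty)\times(\mathbb R^n\setminus\Sigma)$, which we always use. For $x\notin\Sigma$, the functional $f\mapsto P_tf(x)$ is positive and bounded on $L^2(\pi)$. It is thus given by a probability density $q_t(x,\cdot)\in L^2(\pi)$, and

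$$q_{t+s}(x,\cdot)=P_s\,q_t(x,\cdot). \tag{2.5}$$

We denote by $X$ the Markov process with these transition densities and $X(0)=x_0\notin\Sigma$.

The convergence of $x_k$ to $X$ will follow from three lemmas. The first uses the standard $L^2$ estimate for Feynman–Kac semigroups (compare [16]). For $a\in\mathbb R^m$ put

$$Q_t^{k,a}f(z)=\mathbb E_z\Big[f(z_k(t))\exp\Big(\int_0^t k\,a\cdot A(x_k)p_k\,ds\Big);\ t<\zeta\Big],\qquad Q^k_t=Q_t^{k,0}.$$

**Lemma 2.1.** *For $\mu$-almost every initial point, $\zeta=\infty$ almost surely. For Borel $f\ge0$,*

$$\|Q_t^{k,a}f\|\le e^{(|a|^2+\beta n/2)t}\|f\|. \tag{2.6}$$

*If $f$ is smooth and bounded and $\alpha>0$, then $u=\int_0^\infty e^{-\alpha t}Q_t^kf\,dt$ satisfies $(\alpha-\mathcal L)u=f$ in distributions, and*

$$\alpha\|u\|^2+k^2\|A\nabla_pu\|^2\le\langle f,u\rangle+\frac\beta2\int(n-|p|^2)u^2\,d\mu. \tag{2.7}$$

*Proof.* Let $H=U+|p|^2/2$. Let $\eta=\eta(H)$ be a smooth nonincreasing function of $H$, equal to $1$ for $H\le R$ and to $0$ for $H\ge R+1$. Define

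$$\mathcal L_Rv=\eta\,(k\mathcal Tv-\beta p\cdot\nabla_pv)+k^2e^H\operatorname{div}_p(e^{-H}\eta^2G\nabla_pv),\qquad V_R=-ke^H\operatorname{div}_p(e^{-H}\eta A^*a).$$

The corresponding stochastic equation has smooth compactly supported coefficients, so its Kolmogorov equations have smooth solutions for smooth data. On $\{H<R\}$ one has $\mathcal L_R=\mathcal L$ and $V_R=k\,a\cdot Ap$. Since $\mathcal TH=0$ and $\eta'\le0$, integration by parts gives

$$\langle\mathcal L_Rv,v\rangle\le-k^2\|\eta A\nabla_pv\|^2+\frac\beta2\int\eta\,(n-|p|^2)v^2\,d\mu, \tag{2.8}$$

$$\langle V_Rv,v\rangle=2k\langle v,\eta\,a\cdot A\nabla_pv\rangle\le|a|^2\|v\|^2+k^2\|\eta A\nabla_pv\|^2 .$$

Adding these inequalities and using Gronwall's lemma proves (2.6) for the truncated semigroup and smooth bounded $f\ge0$. Fatou's lemma removes the truncation.

Consequently, for $0\le g\in L^2(\mu)$, the measure $f\mapsto\langle g,Q_t^{k,a}f\rangle$ has a density in $L^2(\mu)$ of norm at most $e^{(|a|^2+\beta n/2)t}\|g\|$. This gives (2.6) for Borel $f\ge0$.

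Taking $a=0$ and $f=|p|$, we get $\mathbb E_\mu\int_0^{t\wedge\zeta}|p_k|\,ds<\infty$. Hence $x_k$ is almost surely bounded on $[0,t\wedge\zeta)$. While $x_k$ stays in a ball, the equation for $p_k$ has coefficients of linear growth. Explosion is therefore impossible.

Finally, the smooth functions $u_R=\int_0^Re^{-\alpha t}e^{t\mathcal L_R}f\,dt$ satisfy

$$(\alpha-\mathcal L_R)u_R=f-e^{-\alpha R}e^{R\mathcal L_R}f,$$

and they converge to $u$ boundedly and almost everywhere. This gives the equation for $u$. Multiplying by $u_R$, applying (2.8), and using weak lower semicontinuity gives (2.7). $\square$

The second lemma uses the moment method of kinetic theory (compare [2]). The point is that every element of $W$ is an admissible test function before the limit is taken. No smooth approximation in the singular norm (2.3) is needed.

**Lemma 2.2.** *For $f\in L^2(\pi)$ and $t\ge0$, one has $\|Q_t^kf-P_tf\|\to0$ as $k\to\infty$.*

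*Proof.* Fix $\alpha>\beta n/2$ and $f\in C_c^\infty(\mathbb R^n)$. Let $u_k$ be the function $u$ of Lemma 2.1, and put $\bar u_k=\int u_k\,d\gamma$. The functions $u_k$ are uniformly bounded, so (2.7) gives $k\|A\nabla_pu_k\|\le C$. For every $\delta>0$, the Gaussian Poincaré inequality yields

$$\|u_k-\bar u_k\|^2\le\frac{C}{\delta k^2}+C\,\pi\{\lambda_{\min}(G)<\delta\}.$$

Since $\Sigma$ is null,

$$\|u_k-\bar u_k\|\to0. \tag{2.9}$$

Define

$$J_k=kA\int p\,u_k\,d\gamma=\int kA\nabla_pu_k\,d\gamma,\qquad\text{so that}\quad\|J_k\|\le k\|A\nabla_pu_k\|\le C.$$

Along a subsequence, $\bar u_k\rightharpoonup u$ and $J_k\rightharpoonup J$ in $L^2(\pi)$, and $J(x)$ lies in the range of $A(x)$ almost everywhere.

Because $u_k$ is bounded, its equation can be tested against smooth functions that are compactly supported in $x$ and polynomial in $p$. The formal adjoint in $L^2(\mu)$ is

$$\mathcal L^*=-k\mathcal T+k^2\mathcal S+\beta(p\cdot\nabla_p+n-|p|^2).$$

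Testing against $k^{-1}b(x)\cdot p$, with $b\in C_c^\infty(\mathbb R^n;\mathbb R^n)$, gives

$$\langle u_k,\ p\cdot b'p-\nabla U\cdot b\rangle+\langle J_k,Ab\rangle=O(1/k).$$

By (2.9), in the limit $\int u\,(\operatorname{div}b-\nabla U\cdot b)\,d\pi=-\int A^*J\cdot b\,d\pi$. Thus $\nabla u=A^*J$ on all of $\mathbb R^n$. In other words, $u\in W$ and $Du=J$.

Testing against $\psi\in C_c^\infty(\mathbb R^n)$ gives

$$\alpha\langle u_k,\psi\rangle+k\langle u_k,p\cdot\nabla\psi\rangle-\beta\langle u_k-\bar u_k,(n-|p|^2)\psi\rangle=\langle f,\psi\rangle. \tag{2.10}$$

For fixed $k$, this identity extends to compactly supported $\psi\in H^1$. Given $\psi\in W$, apply it to $\chi(x/R)\psi$, where $\chi\in C_c^\infty$ equals $1$ near the origin, and let $R\to\infty$. The term containing $\nabla\chi$ is $O(k/R)$. Since $\nabla\psi=A^*D\psi$, we obtain (2.10) with its second term replaced by $\langle J_k,D\psi\rangle$. Now let $k\to\infty$:

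$$\alpha\langle u,\psi\rangle+\mathcal E(u,\psi)=\langle f,\psi\rangle\qquad\text{for all }\psi\in W.$$

Hence $u=(\alpha-L)^{-1}f$, independently of the subsequence.

By (2.9) and the uniform bound on $u_k$, the last term of (2.7) tends to zero. Therefore

$$\limsup_k\alpha\|u_k\|^2\le\langle f,u\rangle-\|Du\|^2=\alpha\|u\|^2 .$$

So $u_k\to u$ strongly, and $\mathcal Lu_k=\alpha u_k-f\to Lu$.

We conclude with the Trotter–Kurtz theorem [9, Chapter 1, Theorem 6.1]. It states that strongly continuous contraction semigroups converge if every $u$ in a core of the limiting generator is a limit of elements $u_k$ whose images under the generators converge to the image of $u$. By (2.6), it applies to $e^{-\beta nt/2}Q_t^k$, with the inclusion $L^2(\pi)\subset L^2(\mu)$ and the core $(\alpha-L)^{-1}C_c^\infty$. $\square$

To start from a single point we need smoothing that is uniform in $k$. We use the following special case of a theorem of Delarue and Menozzi [7, Theorem 1.1].

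**(DM)** *Let $dy=p\,ds$ and $dp=b(y,p)\,ds+\sigma(y)\,dB$, where $b$ and the square matrix $\sigma$ are Lipschitz, and $\sigma\sigma^*$ is bounded and uniformly positive. Then the solution at time $s>0$ has a density. This density is bounded by a constant depending only on $s$, $n$, and the Lipschitz and ellipticity constants.*

The decay estimate in the next proof adapts the functional of [8] and its combination with Nash's argument in [4].

**Lemma 2.3.** *Let $x_k(0)=x_0\notin\Sigma$, and let $p_k(0)$ be deterministic and bounded in $k$. For every $\delta>0$ there are $\tau\in(0,\delta)$ and $C_\delta$ such that the following hold for all large $k$:*

*1. $\mathbb P\{\sup_{t\le\tau}|x_k(t)-x_0|<\delta\}\ge1-\delta$.*

*2. The law of $z_k(\tau)$ dominates a measure $g_k\mu$ of mass at least $1-\delta$, where $g_k\ge0$ is supported in $\{|x-x_0|\le\delta\}$ and $\|g_k\|\le C_\delta$.*

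*Proof.* We may assume that $\delta$ is small. Change the coefficients outside a fixed small ball about $x_0$ so that $U$ has compact support, $A$ is constant near infinity, and $G\ge cI$ everywhere. This does not affect the process before it leaves the ball. For the modified process and $k\ge1$, Itô's formula gives $\mathbb E|p(t)|^2\le C$.

Call the modified process *free* when $U$ and $\beta$ are set to zero. The omitted drift equals $\sqrt2\,kA^*h$, where

$$h=-2^{-1/2}AG^{-1}(\nabla U+\beta p/k).$$

By Girsanov's theorem, the relative entropy of the modified law with respect to the free law on $[0,\tau]$ is at most $\frac12\mathbb E\int_0^\tau|h|^2dt\le C\tau$. By Pinsker's inequality their total variation distance is at most $C\sqrt\tau$. It therefore suffices to prove both assertions for the free process and every sufficiently small $\tau$, with a fixed fraction of $\delta$ in place of $\delta$. Assertion 2 is transferred by taking the minimum of the measure obtained and the law of $z_k(\tau)$.

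For the free process,

$$d(x+k^{-1}G^{-1}p)=\big((p\cdot\nabla_x)G^{-1}\big)p\,dt+\sqrt2\,G^{-1}A^*dB .$$

Itô's formula and the Burkholder–Davis–Gundy inequality give $\mathbb E\sup_{t\le\tau}|p|^2\le C(1+k^2\tau)$. Hence

$$\mathbb E\sup_{t\le\tau}|x(t)-x_0|\le C(k^{-1}+\sqrt\tau)\qquad(\tau\le1),$$

which proves assertion 1.

Now put $s=k^2t$, $y=k(x-x_0)$ and $G_k(y)=G(x_0+y/k)$. In law, with an $n$-dimensional Brownian motion $\tilde B$,

$$dy=p\,ds,\qquad dp=-G_k(y)p\,ds+\sqrt2\,G_k(y)^{1/2}d\tilde B. \tag{2.11}$$

Choose $R$, independent of $k$, so that $\sup_{s\le1}|p|\le R$ with probability as close to one as required. On this event the drift can be cut off in $p$, which makes it Lipschitz uniformly in $k$. By (DM), the law at $s=1$ restricted to this event is at most $f_0\,dy\,d\gamma$, for some nonnegative $f_0\in C_c^\infty$ independent of $k$.

Let $f_s\,dy\,d\gamma$ be the evolution of $f_0\,dy\,d\gamma$ under (2.11). In the rest of the proof, norms are taken in $L^2(dy\,d\gamma)$ and constants do not depend on $k$. We claim that

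$$\|f_s\|^2\le Cs^{-n/2}. \tag{2.12}$$

Put $r=\int f\,d\gamma$, $j=\int pf\,d\gamma$ and $\Pi=\int(p\otimes p-I)f\,d\gamma$. Then $\|j\|+\|\Pi\|\le C\|f-r\|$, and

$$\|f_{s_2}\|^2+2c\int_{s_1}^{s_2}\|f-r\|^2ds\le\|f_{s_1}\|^2\qquad(s_1<s_2). \tag{2.13}$$

To justify (2.13), truncate the generator as in Lemma 2.1, with $H=|p|^2/2$. The density is then smooth and compactly supported, and $\frac d{ds}\|f\|^2=-2\|\eta G_k^{1/2}\nabla_pf\|^2$. Removing the truncation and using the Gaussian Poincaré inequality gives (2.13) for $s_1=0$. By linearity and density it holds for all initial data in $L^1\cap L^2$, and hence for all $s_1$.

In distributions,

$$\partial_sr=-\operatorname{div}j,\qquad \partial_sj=-\nabla r-\operatorname{div}\Pi-G_kj .$$

Thus $r$ and $j$ are bounded in $L^2$ and Lipschitz in time with values in $H^{-1}$. Set

$$K=\langle j,\nabla(1-\Delta)^{-1}r\rangle,\qquad N=\|\nabla(1-\Delta)^{-1/2}r\|.$$

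Then $|K|\le\|f\|^2$, the function $K$ is Lipschitz, and by Plancherel's theorem

$$\begin{aligned}\dot K&=-N^2+\langle\Pi,\nabla^2(1-\Delta)^{-1}r\rangle-\langle G_kj,\nabla(1-\Delta)^{-1}r\rangle-\langle j,\nabla(1-\Delta)^{-1}\operatorname{div}j\rangle\\&\le-\tfrac12N^2+C\|f-r\|^2 .\end{aligned}$$

For small fixed $\varepsilon>0$, the quantity $E=\|f\|^2+\varepsilon K$ is comparable to $\|f\|^2$. By (2.13) it satisfies, in integrated form,

$$\dot E\le-c'M,\qquad M:=\|f-r\|^2+N^2 .$$

The mass of $r\ge0$ is conserved. Splitting the Fourier transform of $r$ at frequency $\lambda\in(0,1]$ therefore gives $E\le C(\lambda^n+\lambda^{-2}M)$. Since $E$ is bounded, we may take $\lambda$ to be a small multiple of $E^{1/n}$. This gives $M\ge c''E^{1+2/n}$, and (2.12) follows by integration.

At the original time $\tau$ we use (2.12) with $s=k^2\tau-1$. The density with respect to $dx\,d\gamma$ is $k^nf_s(k(x-x_0),p)$. For large $k$ its squared $L^2$ norm is

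$$k^n\|f_s\|^2\le C\tau^{-n/2}.$$

Restrict to $|x-x_0|\le\delta$, where $\pi$ is comparable to Lebesgue measure. Assertion 1 controls the discarded mass, and assertion 2 follows. $\square$

**Theorem 2.4.** *Let $U$ and $A$ be of class $C^\infty$, and let $\beta\ge0$.*

*1. Assume that (2.1) holds.*

*2. Assume that $x_k(0)=x_0\notin\Sigma$, and that $p_k(0)$ is deterministic and bounded in $k$.*

*Then:*

*1. System (2.2) has a unique global solution for each $k$.*

*2. For $0<t_1<\dots<t_l$ and bounded Borel functions $f_1,\dots,f_l$,*

$$\lim_{k\to\infty}\mathbb E\prod_if_i(x_k(t_i))=\mathbb E\prod_if_i(X(t_i)). \tag{2.14}$$

*3. The law of $X(t)$ tends to $\pi$ in total variation. For each bounded Borel $f$, almost surely $N^{-1}\sum_{i=1}^Nf(X(i))\to\int f\,d\pi$.*

*Proof.* Fix $k$. With probability tending to one as $t\to0$, the solution stays near its initial point up to time $t$. On this event its law at time $t$ is absolutely continuous, by (DM) applied to localized coefficients. Lemma 2.1 and the Markov property exclude explosion. Uniqueness holds because the coefficients are locally Lipschitz.

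For (2.14), assume $|f_i|\le1$ and put

$$\phi=f_1P_{t_2-t_1}(f_2\cdots P_{t_l-t_{l-1}}f_l).$$

The right side of (2.14) is $P_{t_1}\phi(x_0)$. Take $\delta<t_1$, and take $\tau$ and $g_k$ from Lemma 2.3. Repeated use of Lemma 2.2 and (2.6) gives

$$h_k:=Q^k_{t_1-\tau}\big(f_1Q^k_{t_2-t_1}(f_2\cdots Q^k_{t_l-t_{l-1}}f_l)\big)\to P_{t_1-\tau}\phi\quad\text{in }L^2(\mu).$$

The expectation on the left of (2.14) is $\mathbb Eh_k(z_k(\tau))$. It differs by at most $\delta$ from

$$\langle g_k,h_k\rangle=\langle g_k,P_{t_1-\tau}\phi\rangle+o(1).$$

The measure $g_k\mu$ has mass between $1-\delta$ and $1$ and is carried by $\{|x-x_0|\le\delta\}$. Also, $P_t\phi(x)$ is continuous at $(t_1,x_0)$. Letting $k\to\infty$ and then $\delta\to0$ proves (2.14).

By (2.4) and (2.5), $q_t(x_0,\cdot)\to1$ in $L^2(\pi)$. By (2.4), the stationary chain with transition operator $P_1$ is ergodic. Since the law of $X(1)$ is absolutely continuous with respect to $\pi$, Birkhoff's theorem gives the last assertion. $\square$

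## 3. Inversion-Free Procedure for Equations with Singular Derivatives

We return to (1.3). It is the case of (2.2) given by

$$U=\frac{|F|^2}{2\theta},\qquad A=\frac{F'}{\sqrt\theta},\qquad k=\sqrt{\rho\theta},\qquad p=-\frac\xi k,\qquad\beta=1. \tag{3.1}$$

Let $X$ be the corresponding process of Section 2. Its generator off $\Sigma$ is (1.4). Although the coefficients of (1.4) are unbounded near $\Sigma$, the fact that $A$ is a derivative lets us control whole paths.

**Theorem 3.1.** *Let $F\in C^\infty(\mathbb R^n;\mathbb R^m)$, $\theta>0$ and $x_0,\xi_0\in\mathbb R^n$.*

*1. Assume that $|F(x)|\to\infty$ as $|x|\to\infty$, and that $e^{-|F|^2/2\theta}$ is integrable.*

*2. Assume that $F'(x)$ is injective for almost every $x$ and for $x=x_0$.*

*Then:*

*1. For each $\rho>0$, system (1.3) has a unique global solution $(x_\rho,\xi_\rho)$ starting from $(x_0,\xi_0)$.*

*2. As $\rho\to\infty$, the finite-dimensional distributions of $x_\rho$ converge to those of $X$. As $t\to\infty$, the law of $X(t)$ converges in total variation to $\pi\propto e^{-|F|^2/2\theta}dx$.*

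*3. For every $\varepsilon>0$ there are $T$ and $\rho_0$ such that, for each $\rho\ge\rho_0$, with probability at least $1-\varepsilon$ the arc $x_\rho([0,T])$ passes within $\varepsilon$ of every solution of (1.1).*

*4. The residuals $F(x_\rho)$ converge in law in $C([0,\infty);\mathbb R^m)$.*

*5. If, in addition, all level sets of $F$ are totally disconnected, then $X$ has a continuous version, and $x_\rho\to X$ in law in $C([0,\infty);\mathbb R^n)$. If also $m=n$ and $\det F'$ takes both signs, then almost surely $X$ crosses $\Sigma$ at arbitrarily large times.*

*Proof.* Assertions 1 and 2 follow from (3.1) and Theorem 2.4.

Cover the compact set $F^{-1}(0)$ by finitely many open balls of radius $\varepsilon/2$. By Theorem 2.4, there is an integer $T$ such that, with probability greater than $1-\varepsilon$, every ball contains one of $X(1),\dots,X(T)$. This condition defines an open subset of $(\mathbb R^n)^T$. Assertion 3 therefore follows from assertion 2.

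Replacing $F$ by $F/\sqrt\theta$ and $\rho$ by $\rho\theta$, we may assume $\theta=1$. Then $\frac d{dt}F(x)=kAp$. For the process started from a measure $g\mu$, estimate (2.6) gives, for $s<t$,

$$\mathbb E_{g\mu}\exp\big(a\cdot[F(x(t))-F(x(s))]\big)=\langle g,Q_s^kQ_{t-s}^{k,a}1\rangle\le\|g\|\,e^{nt/2+|a|^2(t-s)}. \tag{3.2}$$

The right side involves neither $\rho$ nor any derivative of $F$. Taking $a=\pm(t-s)^{-1/2}e_i$, where $e_i$ are the coordinate vectors, we obtain

$$\mathbb E_{g\mu}|F(x(t))-F(x(s))|^4\le C_T\|g\|\,(t-s)^2\qquad(s<t\le T).$$

Apply this after time $\tau$, with $g=g_k$ from Lemma 2.3. Kolmogorov's criterion controls the modulus of continuity on $[\tau,T]$ uniformly in large $\rho$, apart from probability $\delta$. Assertion 1 of Lemma 2.3 controls the oscillation on $[0,\tau]$. Since $\delta$ is arbitrary, $F(x_\rho)$ is tight along every sequence $\rho\to\infty$. Assertion 2 identifies the limit, which proves assertion 4.

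Suppose now that the level sets are totally disconnected. For all $R,\varepsilon>0$ there is $\delta>0$ such that every compact connected set $\Gamma\subset\{|F|\le R\}$ satisfies

$$\operatorname{diam}F(\Gamma)\le\delta\ \Longrightarrow\ \operatorname{diam}\Gamma\le\varepsilon. \tag{3.3}$$

Otherwise, since $\{|F|\le R\}$ is compact, a sequence of counterexamples with $\delta\to0$ would have a subsequential Hausdorff limit. This limit would be a connected set of diameter at least $\varepsilon$ on which $F$ is constant.

Apply (3.3) to the arcs $\Gamma=x_\rho([s,t])$. Tightness of $F(x_\rho)$ then implies tightness of $x_\rho$, and assertion 2 identifies the limit. Finally, if $\det F'$ takes both signs, then by Theorem 2.4 the process $X$ visits both $\{\det F'>0\}$ and $\{\det F'<0\}$ at arbitrarily large times. Being continuous, it crosses $\Sigma$ between these visits. $\square$

**Remark 3.2.** Every proper polynomial map with finite level sets satisfies all the assumptions on $F$, for every $\theta$ and almost every $x_0$. Indeed, $|F|$ grows at least like a positive power of $|x|$, by the Łojasiewicz inequality at infinity. The polynomial $\det F'^*F'$ is nonzero by the constant rank theorem. This covers all proper complex polynomial systems, since compact affine complex algebraic sets are finite.

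If (1.1) is solvable and $F'$ is injective at every solution, Laplace's method applies to $\pi$. As $\theta\to0$, it gives each solution $\hat x$ a weight proportional to $\det(F'^*F')(\hat x)^{-1/2}$.

The condition at $x_0$ cannot be omitted: if $F'(x_0)=0$ and $\xi_0=0$, the solution of (1.3) is constant.

We finish with two examples showing that assertion 5 needs a condition on the level sets and cannot be strengthened to convergence in probability. The second uses the reflection argument familiar from Tanaka's equation.

**Proposition 3.3.** *Let $\theta=1$.*

*1. If $F(x)=(|x|^2-1)x$ on $\mathbb R^2$ and $|x_0|>1$, then $X$ has no continuous version.*

*2. If $F(x)=x^2-1$ on $\mathbb R$ and $x_0\ne0$, then the solutions $x_\rho$, driven by the same $B$, do not converge in probability in $C([0,\infty))$ along any sequence $\rho\to\infty$.*

*Proof.* 1. Suppose that $X$ is continuous. By Theorem 2.4 it reaches the unit circle at a finite first time $\sigma$. Before that time it solves the martingale problem for (1.4). In polar coordinates $(r,\vartheta)$, the operator (1.4) is

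$$L=\frac1{r\pi}\,\partial_r\Big(\frac{r\pi}{(3r^2-1)^2}\,\partial_r\Big)+\frac1{r^2(r^2-1)^2}\,\partial_\vartheta^2 .$$

The radial coefficients are smooth near $r=1$. On the event $\int_0^\sigma(r-1)^{-2}dt<\infty$, Itô's formula would give $\log(r-1)$ a finite limit at $\sigma$. Hence this integral diverges almost surely. The continuous lift of $\vartheta$ is then a local martingale whose quadratic variation diverges at $\sigma$. It has no limit there, which contradicts the continuity of $X$.

2. Suppose that $x_\rho\to X$ in probability along a sequence. Then $X$ is adapted to the augmented filtration of $B$. For $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ put

$$b=\frac{\psi'}{G},\qquad \Psi=\psi+\frac{bp}k+\frac{b'p^2}{2Gk^2}.$$

Direct calculation gives

$$\mathcal L\Psi=L\psi+O\big(k^{-1}(1+|p|^3)\big),\qquad kA\,\partial_p\Psi=\psi'/F'+O(k^{-1}|p|).$$

For $0<s<t$, Lemmas 2.1 and 2.3 show that $p(s)$, $p(t)$ and $\int_s^t|p|^3$ are bounded in probability. Passing to the limit in Itô's formula for $\Psi$, we get

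$$\psi(X(t))-\psi(X(s))-\int_s^tL\psi(X(v))\,dv=\sqrt2\int_s^t\frac{\psi'}{F'}(X(v))\,dB(v). \tag{3.4}$$

Take $\psi(x)=\psi_j(x^2)$, where $\psi_j\in C_c^\infty(0,\infty)$ and $\psi_j'\to1$ pointwise and boundedly. The left side of (3.4) depends only on the path $|X|$. Since $X(v)\neq0$ almost surely for each $v$, the right side tends in $L^2$ to $\sqrt2\,(B(t)-B(s))$. Thus $B$, and therefore $X$, is almost surely a function of $|X|$.

On the other hand, (2.3) is here the Dirichlet form of the regular one-dimensional diffusion with speed measure $\pi$ and scale density proportional to $x^2e^{U}$ (see [6]). This diffusion is strong Markov and symmetric under $x\mapsto-x$. It is recurrent because its scale function is unbounded in both directions. Changing the sign of $X$ after its first visit to $0$ therefore preserves the law of $X$ and the path $|X|$, while changing the path $X$. So $X$ is not a function of $|X|$, a contradiction. $\square$
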